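\documentclass[10pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{hyp}{Hypothesis}[section]
\numberwithin{equation}{section}
\def\theequation{\arabic{section}.\arabic{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{An arbitrarily short window suffices for observer and feedback design in generic linear parameter-varying systems with fewer than two parameters per channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems that are affine in the unmeasured state, have $k$ outputs, and depend smoothly on $d$ measured parameters with bounded values and rates. No persistence of excitation is assumed. For an open and dense set of systems with $d<2k$, an explicit Luenberger gain, computed from an arbitrarily short window of the parameter signal, comes arbitrarily close to the best worst-case convergence rate attainable when the whole signal is known. Dually, with $k$ controls, an arbitrarily short preview is as good for stabilization as knowledge of the entire future. If the parameters have sufficiently many bounded derivatives, the current values of the parameters and their derivatives can replace the window. The threshold is sharp: for $d\ge 2k$ and every window length, the conclusion fails on an open set of systems of dimension $k+2$.
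\end{abstract}

\begin{IEEEkeywords}observer design, singular inputs, parameter-varying systems, preview, gain scheduling, genericity.\end{IEEEkeywords}

\section{Introduction}

The gain of an observer for a time-varying system has to be adapted to the signals that drive the system, and design methods differ in how much of these signals they use. Kalman-type gains use the whole past, and the dual Riccati feedback laws use the whole future \cite{Kal}. Gramian-based gains use a finite window, on which the Gramian must be uniformly invertible \cite{Kle}, \cite{KP}, \cite{Che}. Gain scheduling uses current values only, and relies on Lyapunov conditions that have to be verified for the system at hand \cite{Wu}, \cite{Bla}.

Noncausal gains were used in \cite{Tsi} and \cite{BT} to observe nonlinear triangular systems whose couplings may vanish. Theodosis, Boskos and Tsinias \cite{TBT} then allowed such systems to lose observability on entire intervals, and designed observers with an \textit{arbitrarily short} look-ahead. Their work suggests a question that does not depend on triangular structure: when is an arbitrarily short piece of the driving signal as good as the whole signal?

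We study this question for systems of the form
\begin{equation}\label{sys}
\dot x=A(w)x+f(t,y,u),\qquad y=H(w)x,\qquad x\in\R^n,\ y\in\R^k,
\end{equation}
where $w(t)\in\R^d$ collects measured signals, and for Luenberger observers
\begin{equation}\label{obs}
\dot z=A(w)z+f(t,y,u)+K(t)(y-H(w)z).
\end{equation}
We also treat the dual problem of stabilizing
\begin{equation}\label{ctrl}
\dot x=A(w)x+B(w)u,\qquad x\in\R^n,\ u\in\R^k.
\end{equation}
For \eqref{obs} the issue is how much of the past the gain must remember. For \eqref{ctrl} it is how much of the future any controller must be told.

Our main result is that, for generic systems and rate-bounded signals, the answer is decided by the inequality $d<2k$. Under this inequality every window of positive length suffices, and for sufficiently smooth signals no window is needed. In the latter case, if \eqref{ctrl} can be steered asymptotically to zero for each signal known in advance, then a single causal, static, linear gain schedule stabilizes it exponentially for all signals. For $d\ge2k$, each window length fails on an open set of systems.

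The reason is geometric. When $k\le d<2k$, signals that destroy observability cannot in general be removed by perturbing the system. Generically, however, they hide only one direction of the state, and overlapping windows must agree on this direction. When $d\ge 2k$, a signal can hide a plane for longer than the window, and can then single out either of two directions in it.

Section \ref{sec:main} gives the definitions and the two main statements, Propositions \ref{main} and \ref{sharp}. Section \ref{sec:prel} constructs the gains for systems that hide at most one direction. Section \ref{sec:gen} shows that this property is generic when $d<2k$, and Section \ref{sec:sharp} proves sharpness.

\section{Notations, Definitions and Main Result}\label{sec:main}

\subsection{Notations}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $e_j$ is the $j$-th unit vector. Smooth means $C^\infty$. A \textit{pair} $(A,H)$ or $(A,B)$ consists of smooth matrix functions on $\R^d$. Pairs carry the topology of uniform convergence of all derivatives on compact sets. Given a signal $w(\cdot)$, we write $\Phi(t,s)$ for the transition matrix of $\dot x=A(w(t))x$, and we often omit the argument $w(t)$. Throughout, $n\ge2$ and $d,k\ge1$.

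\subsection{Definitions and Main Result}
Fix a nonempty compact set $W\subset\R^d$, a constant $\rho>0$ and an integer $L\ge1$. Let $\W_L$ be the set of signals $w:\R\to W$ of class $C^{L-1}$, with $w^{(L-1)}$ Lipschitz, such that
\begin{equation}
|w^{(j)}(t)|\le\rho\quad\text{a.e.},\qquad j=1,\ldots,L.
\end{equation}
This set is invariant under time shifts and under the reversal $\check w(t):=w(-t)$. By the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence of the derivatives of order less than $L$. We put $a:=\max_W|A|$.

\begin{dfn}
A solution of $\dot x=A(w)x$, with $w\in\W_L$, is \textit{silent} on an interval if $H(w)x=0$ there. The pair $(A,H)$ is \textit{detectable} if every solution that is silent on $[0,\infty)$ tends to zero. The pair $(A,B)$ is \textit{stabilizable} if for every $w\in\W_L$ and every $x(0)$ some locally integrable control makes the solution of \eqref{ctrl} tend to zero.
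\end{dfn}

No uniformity is required here, and the control may depend on the whole signal.

\begin{dfn}
A \textit{gain} assigns to each $w\in\W_L$ a measurable matrix function $K_w$ on $\R$, with a bound independent of $w$. It has \textit{rate} $\lambda\in\R$ if, for some $\beta\ge1$, all solutions of the error equation $\dot e=(A-K_wH)e$ satisfy
\begin{equation}\label{rate}
|e(t)|\le\beta e^{\lambda(t-s)}|e(s)|,\qquad\forall t\ge s,\ w\in\W_L.
\end{equation}
The rate of a linear feedback law for \eqref{ctrl} is defined in the same way.
\end{dfn}

\begin{dfn}
A \textit{strategy with preview} $\tau\ge0$ assigns to each $x(0)$ and $w\in\W_L$ a locally integrable control on $[0,\infty)$, in such a way that, for every $t$, the control on $[0,t]$ is determined by $x(0)$ and $w|_{(-\infty,t+\tau]}$.
\end{dfn}

Strategies include deterministic controllers that are nonlinear, discontinuous or infinite-dimensional, with no bound on the control.

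The two design problems are dual. If $K$ is a gain for $(A',B')$, consider the feedback
\begin{equation}\label{dual}
u(t)=-K_{\check w}(-t)'x(t).
\end{equation}
Its closed-loop transition matrix from $s$ to $t$ is the transpose of the error transition matrix for $\check w$ from $-t$ to $-s$. Hence the two have the same rates. Likewise, the silent solutions of $(A',B')$ are the time reversals of the solutions of
\begin{equation}\label{adj}
\dot p=-A(w)'p,\qquad B(w)'p=0.
\end{equation}

The benchmark for all designs is the growth rate of silent solutions. With $\sup\emptyset:=0$, define
\begin{equation}\label{g}
\begin{aligned}
g(T)&:=\sup\{|x(T)|:\ w\in\W_L,\ x\text{ silent on }[0,T],\ |x(0)|=1\},\\
\lambda_*(A,H)&:=\inf_{T>0}T^{-1}\log g(T)\in[-\infty,\infty).
\end{aligned}
\end{equation}
The next lemma uses standard compactness arguments and is proved in the Appendix.

\begin{lemma}\label{basic}
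The following hold for all pairs.

\noindent(i) For each $\mu>\lambda_*$ there is $\beta\ge1$ with $g(T)\le\beta e^{\mu T}$ for all $T\geq0$. The pairs with $\lambda_*<0$ form an open set.

\noindent(ii) No gain has a rate below $\lambda_*(A,H)$, and every larger number is the rate of some gain. No choice of controls in \eqref{ctrl} gives $|x(t)|\le\beta e^{\lambda t}|x(0)|$ for all $t\ge0$, $x(0)$ and $w$ if $\lambda<\lambda_*(A',B')$.

\noindent(iii) $(A,H)$ is detectable if and only if $\lambda_*(A,H)<0$.

\noindent(iv) $(A,B)$ is stabilizable if and only if $\lambda_*(A',B')<0$, and this holds if and only if every nonzero solution of \eqref{adj} on $[0,\infty)$, $w\in\W_L$, is unbounded.
\end{lemma}

Given $\tau,\theta,\eps>0$, we use the gain
\begin{equation}\label{gain}
K(t):=(\eps I+\Gamma(t))^{-1}H(w(t))',\qquad
\Gamma(t):=\int_{t-\tau}^te^{-\theta(t-s)}\Phi(s,t)'H(w(s))'H(w(s))\Phi(s,t)\,ds,
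\end{equation}
which depends only on $w|_{[t-\tau,t]}$. Its dual \eqref{dual} has preview $\tau$ and reads
\begin{equation}\label{fb}
u(t)=-B(w(t))'\Bigl(\eps I+\int_t^{t+\tau}e^{-\theta(s-t)}\Phi(t,s)B(w(s))B(w(s))'\Phi(t,s)'\,ds\Bigr)^{-1}x(t).
\end{equation}

\begin{prop}\label{main}
Let $d<2k$. There are an integer $L_*=L_*(n,k,d)$ and an open dense set $\mathcal G$ of pairs $(A,H)$, independent of $\rho$ and $L$, with the following properties.

\noindent(i) If $(A,H)\in\mathcal G$ and $\lambda>\lambda_*(A,H)$, then for every $\tau>0$ there are $\theta,\eps>0$ for which the gain \eqref{gain} has rate $\lambda$.

\noindent(ii) If moreover $L\ge L_*$, then the rate $\lambda$ is achieved by a gain $\hat K(w(t),\dot w(t),\ldots,w^{(L_*-1)}(t))$ with $\hat K$ smooth.

\noindent(iii) If $(A',B')\in\mathcal G$ and $\lambda>\lambda_*(A',B')$, then for every $\tau>0$ the feedback \eqref{fb} has rate $\lambda$ for suitable $\theta,\eps$. If $L\ge L_*$, so does a causal linear feedback whose matrix is a smooth function of $w(t),\ldots,w^{(L_*-1)}(t)$.

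\noindent(iv) Adding to any given pair Lebesgue-almost any polynomial pair of degree at most $2n$ produces a member of $\mathcal G$.

In particular, $\lambda$ can be taken negative in (i) and (ii) exactly when $(A,H)$ is detectable, and in (iii) exactly when $(A,B)$ is stabilizable.
\end{prop}

Neither the inequality $d<2k$ nor, for signals that are merely rate-bounded, the condition $\tau>0$ can be dropped.

\begin{prop}\label{sharp}
Let $W$ have nonempty interior, and assume that either

\noindent(i) $d\ge2k$ and $n=k+2$, with $L\ge1$ and $\tau\ge0$ arbitrary; or

\noindent(ii) $n\ge2k+1$, $L=1$ and $\tau=0$, with $d$ arbitrary.

\noindent Then there is a nonempty open set of stabilizable pairs $(A,B)$ for which every strategy with preview $\tau$ has an unbounded trajectory. The pairs $(A',B')$ are detectable, but have no gain of negative rate for which $K_w(t)$ is determined by $t$ and $w|_{[t-\tau,\infty)}$.
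\end{prop}

Thus, for generic systems with $d<2k$, the optimal stabilization rate is the same for all positive previews, finite or infinite, and it can jump at preview zero. The jump is already visible in a small example.

\begin{exm}
Let $W=[-1,1]$, $\rho=1$ and
\begin{equation}\label{example}
\dot x_1=x_1-\tfrac16x_2-2wx_3+wu,\qquad\dot x_2=x_2+x_3,\qquad\dot x_3=u.
\end{equation}
The solutions of \eqref{adj} satisfy $p_3=-wp_1$ and $p_2=(w+\dot w)p_1$ a.e., so on any interval they form a space of dimension at most one. For a nonzero solution, $p_2/p_1$ has derivative $1/6$ and stays in $[-2,2]$. Hence such solutions last at most $24$ time units, and $\lambda_*(A',B')=-\infty$. By Proposition \ref{window} below, the feedback \eqref{fb} achieves any decay rate with any preview $\tau>0$.

On the other hand, let $c_\pm:=x_1-wx_3\pm x_2/2$. While $\dot w=\pm\frac12-w$, we have $\dot c_\pm=c_\pm-\frac16(c_+-c_-)$ for every control. So $|c_\pm|$ grows at rate at least $1/2$ as long as $|c_\mp|\le2|c_\pm|$. A signal that switches the sign whenever equality is reached defeats every strategy without preview on $\W_1$; see Section \ref{sec:sharp}.
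\end{exm}

\subsection{Comparison with Previous Works}

The idea of an arbitrarily short look-ahead as a design parameter is taken from \cite{TBT}, as is the use of a time-varying quadratic error function that decreases only on average. That paper allows nonlinearities in the unmeasured state, which we do not. It requires triangular structure and an exciting instant in each interval of a known sequence. Proposition \ref{main} requires neither, and it identifies the optimal rate.

With $\eps=0$, formula \eqref{fb} is the Gramian feedback of \cite{Kle}, \cite{KP} and \cite{Che}. What is new is that its regularization is nearly optimal in rate when the Gramian is singular for arbitrarily long times. For discrete-time switched systems, Lee and Khargonekar \cite{LK} relate detectability and stabilizability to gains that depend on a \textit{sufficiently long} path of modes. The proof of Lemma \ref{basic}(ii) gives a result of that kind. Propositions \ref{main} and \ref{sharp} decide when the length can generically be made arbitrarily small.

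Observability for all sufficiently smooth inputs is generic when there are more outputs than inputs \cite{GK}, \cite{BJ}. This corresponds to $d<k$. For $d\ge k$ it is not generic in our class. Indeed, let $A$ be constant with a simple real eigenvalue and eigenvector $x$, let $H(w)x=(w_1,\ldots,w_k)'$, and let $0$ be interior to $W$. By the implicit function theorem, all nearby pairs are unobservable for some constant signal. Proposition \ref{main} doubles the admissible number of parameters by tolerating such signals. Our jet count follows the method of \cite{GK}, and its conclusion is analogous to the generic corank-one property of singular trajectories \cite{BK}.

Genericity refers here to smooth or polynomial dependence on $w$; we make no such claim within the class of affine pairs. The gains may be very large for small $\tau$, and we give no numerical value for $L_*$.

\section{Preliminary Results}\label{sec:prel}

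No genericity and no relation between $d$ and $k$ is assumed in this section.

\begin{hyp}\label{h1}
For every $w\in\W_L$ and every interval of positive length, the solutions that are silent on this interval form a space of dimension at most one.
\end{hyp}

\begin{prop}\label{window}
Under Hypothesis \ref{h1}, for every $\lambda>\lambda_*(A,H)$ and $\tau>0$ there are $\theta,\eps>0$ for which \eqref{gain} has rate $\lambda$.
\end{prop}

For the second result, put $H_0:=H(w(t))$ and $H_{j+1}:=\dot H_j+H_jA$, and let $\mathcal O_j(t)$ be the matrix with block rows $H_0,\ldots,H_j$, as in \cite{SM}. It is a smooth function of $w(t),\ldots,w^{(j)}(t)$.

\begin{hyp}\label{h2}
There is an integer $L_0\ge1$ with $L\ge4L_0+4$ such that $\rank\mathcal O_{L_0-1}(t)\ge n-1$ for all $w\in\W_L$ and all $t$.
\end{hyp}

\begin{prop}\label{jets}
Under Hypothesis \ref{h2}, every $\lambda>\lambda_*(A,H)$ is the rate of a gain that is a smooth function of $w(t),\ldots,w^{(4L_0+3)}(t)$.
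\end{prop}

Both proofs start from the same computation. Differentiating $\Gamma$ and discarding the negative semidefinite term from the lower limit gives
\begin{equation}\label{Gdot}
\dot\Gamma+A'\Gamma+\Gamma A\le H'H-\theta\Gamma.
\end{equation}
Let $P:=\eps I+\Gamma$ and $V:=e'Pe$. Along the error equation with the gain \eqref{gain},
\begin{equation}\label{Vdot}
\dot V\le2\eps e'Ae-\theta e'\Gamma e\le r(t)V,\qquad
r(t):=\max_{|e|=1}\frac{2\eps e'Ae-\theta e'\Gamma e}{\eps+e'\Gamma e}\le2a.
\end{equation}
For fixed $\tau,\theta,\eps$, the matrices $P$ and $P^{-1}$ are bounded uniformly in $t$ and $w$. By shift invariance, the gain therefore has rate $\lambda$ as soon as, for some $T>0$,
\begin{equation}\label{avg}
\int_0^Tr(t)\,dt\le2\lambda T,\qquad\forall w\in\W_L.
\end{equation}
We verify \eqref{avg} by passing to a limit with the following lemma.

\begin{lemma}\label{limit}
Let $w_\nu\to w$ in $\W_L$. Let $\Gamma_\nu$ and $r_\nu$ correspond to $w_\nu$ and to parameters $\tau_\nu,\eps_\nu,\theta_\nu$, with $2a\le\theta_\nu\to\theta\le\infty$. Fix $t$, and let $\mathcal N\subset\R^n$ be a subspace that contains the limit of every convergent sequence of unit vectors $v_\nu$, indexed by a subsequence, for which $v_\nu'\Gamma_\nu(t)v_\nu/\eps_\nu$ is bounded.

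\noindent(i) If $\mathcal N=\{0\}$, then $r_\nu(t)\to-\theta$.

\noindent(ii) If $\mathcal N$ is spanned by a unit vector $v$, then $\limsup r_\nu(t)\le2v'A(w(t))v$.
\end{lemma}

\begin{IEEEproof}
Let $v_\nu$ attain the maximum in \eqref{Vdot}, and put $\sigma_\nu:=\eps_\nu/(\eps_\nu+v_\nu'\Gamma_\nu(t) v_\nu)$. Then
\[
r_\nu(t)=2\sigma_\nu v_\nu'A(w_\nu(t))v_\nu-(1-\sigma_\nu)\theta_\nu\le2v_\nu'A(w_\nu(t))v_\nu.
\]
Consider a subsequence along which $\sigma_\nu$ and $v_\nu$ converge. If $\sigma_\nu\to0$, then $r_\nu(t)\to-\theta\le-2a$. Otherwise $\lim v_\nu\in\mathcal N$, which is impossible in case (i) and means $v_\nu\to\pm v$ in case (ii). Both statements follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{window}]
Choose $\mu\in(\lambda_*,\lambda)$ and $\beta$ as in Lemma \ref{basic}(i). Fix $T,\theta>0$ such that
\begin{equation}\label{choice}
\log\beta+\mu T<\lambda T,\qquad\theta\ge2a,\qquad(\theta+2\mu)\tau\ge4\log\beta.
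\end{equation}
We claim that \eqref{avg} holds for all small $\eps$. Otherwise it is violated by sequences $\eps_\nu\to0$ and $w_\nu\to w$. Let $\Gamma$ correspond to $w$. Since $\Gamma_\nu(t)\to\Gamma(t)$, Lemma \ref{limit} applies with $\mathcal N=\ker\Gamma(t)$. This kernel consists of the values at $t$ of the solutions that are silent on $[t-\tau,t]$, so its dimension is at most one. Define the closed set
\[
Z:=\{t\in[0,T]:\det\Gamma(t)=0\},
\]
and for $t\in Z$ let $v(t)$ be a unit vector in $\ker\Gamma(t)$. Since $r_\nu\le2a$, Fatou's lemma gives
\begin{equation}\label{fatou}
2\lambda T\le\int_Z2v'Av\,dt-\theta(T-|Z|),
\end{equation}
where $|Z|$ is the measure of $Z$.

Let $t_1<t_2$ be points of $Z$ with $t_2-t_1\le\tau/2$. Their windows overlap in an interval of positive length. By Hypothesis \ref{h1}, the two corresponding silent solutions are proportional. Thus one nonzero solution is silent on all of $[t_1-\tau,t_2]$, and $[t_1,t_2]\subset Z$.

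It follows that $Z$ is a union of finitely many closed intervals $[\alpha_j,\gamma_j]$, $j=1,\ldots,m$, possibly single points, separated by gaps longer than $\tau/2$. On each of them $v=\pm x/|x|$ for a single silent solution $x$. Therefore
\[
\int_{\alpha_j}^{\gamma_j}v'Av\,dt=\log\frac{|x(\gamma_j)|}{|x(\alpha_j)|}\le\log\beta+\mu(\gamma_j-\alpha_j),\qquad T-|Z|\ge\max\{m-1,0\}\frac\tau2.
\]
By \eqref{choice}, the right side of \eqref{fatou} is at most
\[
2m\log\beta+2\mu T-(\theta+2\mu)(T-|Z|)\le2\log\beta+2\mu T<2\lambda T,
\]
a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{jets}]
Choose $\mu\in(\lambda_*,\lambda)$ and $T>0$ with $g(T)<e^{\mu T}$. Write $\mathcal O:=\mathcal O_{L_0}$. For $0<\tau\le1$ take
\begin{equation}\label{scales}
\theta:=1/\tau,\qquad\eps:=\tau^{2L_0+2}.
\end{equation}
All constants below are independent of $\tau$, $t$ and $w$.

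\noindent\textbf{Step 1: for small $\tau$, \eqref{avg} holds with $\mu$ in place of $\lambda$.}
For $|v|=1$ and $s\in[t-\tau,t]$, Taylor's formula gives
\[
H(w(s))\Phi(s,t)v=\sum_{j=0}^{L_0}\frac{(s-t)^j}{j!}H_j(t)v+O(\tau^{L_0+1}).
\]
The weight in $\Gamma$ is at least $e^{-1}$. Rescale the window to unit length and use the equivalence of norms on polynomials of degree at most $L_0$. This yields constants $c_1,c_2>0$ with
\begin{equation}\label{lower}
\bigl(v'\Gamma(t)v/\eps\bigr)^{1/2}\ge\tau^{-1/2}\bigl(c_1|\mathcal O(t)v|-c_2\tau\bigr).
\end{equation}

Suppose that the assertion fails along $\tau_\nu\to0$ and $w_\nu\to w$. By \eqref{lower}, Lemma \ref{limit} applies with $\theta=\infty$ and $\mathcal N=\ker\mathcal O(t)$, where $\mathcal O$ now refers to $w$. If $\mathcal O(t)$ has rank $n$ for some $t\in[0,T]$, then it has rank $n$ on a subinterval. Fatou's lemma then gives $\int_0^Tr_\nu\,dt\to-\infty$, a contradiction.

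Hence $\mathcal O$ has constant rank $n-1$ on $[0,T]$, and its kernel is spanned by a unit vector $v(t)$ of class $C^1$. Differentiating $H_jv=0$ for $j<L_0$, we obtain
\[
0=H_{j+1}v+H_j(\dot v-Av)=H_j(\dot v-Av).
\]
By Hypothesis \ref{h2}, $\dot v-Av$ is a multiple of $v$. So $v=x/|x|$ for a solution $x$ that is silent on $[0,T]$. Lemma \ref{limit}(ii) and Fatou's lemma give
\[
\limsup\int_0^Tr_\nu\,dt\le\int_0^T2v'Av\,dt\le2\log g(T)<2\mu T,
\]
which is again a contradiction.

\noindent\textbf{Step 2: removal of the window.}
Let $\hat\Gamma(t)$ be defined as in \eqref{gain}, with $w$ replaced by its Taylor polynomial of degree $4L_0+3$ at $t$. Then $\hat K:=(\eps I+\hat\Gamma)^{-1}H'$ is a smooth function of $w(t),\ldots,w^{(4L_0+3)}(t)$. On the window, the polynomial differs from $w$ by $O(\tau^{4L_0+4})=O(\eps^2)$. By Gronwall's inequality, $|\hat\Gamma-\Gamma|=O(\tau\eps^2)$. Consequently
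\[
P\hat K-H'=(\Gamma-\hat\Gamma)(\eps I+\hat\Gamma)^{-1}H'=O(\tau\eps).
\]
Keep the function $V=e'Pe$, which satisfies $V\ge\eps|e|^2$. Along $\dot e=(A-\hat KH)e$, estimate \eqref{Vdot} becomes $\dot V\le(r(t)+O(\tau))V$. By Step 1, $\hat K$ has rate $\lambda$ when $\tau$ is small.
\end{IEEEproof}

\section{Proof of Proposition \ref{main}}\label{sec:gen}

We exclude an algebraic set of jets of codimension greater than $d$, and show that all remaining pairs satisfy the hypotheses of Section \ref{sec:prel}.

\begin{IEEEproof}[Proof of Proposition \ref{main}]
Put $\ell:=2n$. Let $J(w)$ be the list of all partial derivatives of $A$ and $H$ at $w$ of order at most $\ell$. It is a point of a space $\R^D$. Along a smooth curve $w(t)$ and an $n\times2$ solution of $\dot X=A(w)X$, the chain rule gives
\begin{equation}\label{Ej}
\frac{d^j}{dt^j}\bigl(H(w)X\bigr)=E_j(J,X,v^1,\ldots,v^j),\qquad v^i:=w^{(i)},\quad0\le j\le\ell.
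\end{equation}
Here $E_j$ is a $k\times2$ matrix of polynomials that depend only on $n,k,d$. If $v^1=\cdots=v^j=0$, then $E_j=HA^jX$.

Let $\mathcal E$ be the set of \textit{complex} points $(J,X,v^1,\ldots,v^\ell)$ with
\[
E_0=\cdots=E_\ell=0,\qquad v^1\ne0,\qquad\rank X=2,
\]
and let $Y\subset\mathbb C^D$ be the Zariski closure of its projection to the variable $J$. Let $Y_0\subset\R^D$ be the closed set of jets whose values $(A,H)$ have an unobservable subspace of dimension at least two. Define
\begin{equation}\label{G}
\mathcal G:=\{(A,H):J(w)\notin Y\cup Y_0\text{ for all }w\in W\}.
\end{equation}

\noindent\textbf{Claim 1.} \textit{$\mathcal G$ is open and dense, and statement (iv) holds.}

\noindent\textbf{Establishment of Claim 1:}
At a point of $\mathcal E$ choose $i$ with $v^1_i\ne0$. The matrix $E_j$ involves no derivative of $H$ of order greater than $j$. It involves $\partial^jH/\partial w_i^j$ only through the term $(v^1_i)^j(\partial^jH/\partial w_i^j)X$. Since $X$ has rank two, the differential of $(E_0,\ldots,E_\ell)$ with respect to these derivatives is block triangular with surjective diagonal blocks. Using $2k\ge d+1$, we get
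\begin{equation}\label{count}
\dim Y\le\dim\mathcal E\le D+2n+d\ell-2k(\ell+1)\le D-d-1.
\end{equation}
So $Y\cap\R^D$ is a finite union of manifolds of dimension at most $D-d-1$.

The subspaces of $\R^n$ of dimension $s$ form a manifold of dimension $s(n-s)$. Invariance of a given subspace imposes $s(n-s)$ independent linear conditions on $A$, and its inclusion in $\ker H$ imposes $ks$ conditions on $H$. For $s\ge2$ we have $ks\ge d+1$. Hence $Y_0$ is covered by smooth images of finitely many manifolds of dimension at most $D-d-1$.

Now fix a pair and add polynomial pairs of degree at most $\ell$. These form a space of dimension $D$. For each $w\in\R^d$ and $J\in\R^D$, exactly one of them makes the jet of the sum at $w$ equal to $J$, and it depends smoothly on $(w,J)$. The perturbations that lead outside $\mathcal G$ lie in the image of $\R^d\times((Y\cap\R^D)\cup Y_0)$ under this map, which has measure zero. This proves (iv) and density. Openness holds because $W$ is compact and $Y\cup Y_0$ is closed.

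\noindent\textbf{Claim 2.} \textit{Every pair in $\mathcal G$ satisfies Hypothesis \ref{h1}.}

\noindent\textbf{Establishment of Claim 2:}
Suppose that the columns of $X(t)$ are two independent silent solutions on an open interval. The signal may be only Lipschitz, so we cannot differentiate as in \eqref{Ej}. We construct an algebraic substitute for the time derivative.

Let $\mathcal R$ be the countable ring of polynomials with rational coefficients in symbols for the entries of $X$ and of all partial derivatives of $A$ and $H$. Each $Q\in\mathcal R$ gives a continuous function $Q(t)$ along the solution. The boundary of its zero set is closed and nowhere dense. By Baire's theorem, there is a time $t_*$ in the interval that lies in none of these boundaries. Thus
\begin{equation}\label{baire}
Q\in\mathcal R,\ Q(t_*)=0\quad\Longrightarrow\quad Q(t)=0\text{ for all }t\text{ near }t_*.
\end{equation}
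Let $\mathbb K\subset\R$ be the field of fractions of the ring $\{Q(t_*):Q\in\mathcal R\}$.

Define derivations $D_0,\ldots,D_d$ of $\mathcal R$ as follows. The derivation $D_0$ sends $X$ to $AX$ and annihilates the other symbols. For $i\ge1$, $D_i$ annihilates $X$ and acts on the other symbols as $\partial/\partial w_i$. Let $v\in\R^d$ be a limit point of the bounded difference quotients of $w$ at $t_*$. Since $X$ is of class $C^1$, \eqref{baire} implies
\begin{equation}\label{tangent}
(D_0Q)(t_*)+\sum_{i=1}^dv_i(D_iQ)(t_*)=0\qquad\text{whenever }Q(t_*)=0.
\end{equation}
This is a linear system in $d$ unknowns with coefficients in $\mathbb K$. It is equivalent to a finite subsystem and has a real solution, so it has a solution in $\mathbb K^d$. From now on $v$ denotes such a solution.

By \eqref{tangent}, the formula
\[
\delta\bigl(Q(t_*)\bigr):=(D_0Q)(t_*)+\sum_{i=1}^dv_i(D_iQ)(t_*)
\]
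is unambiguous. It is additive and obeys the product rule, so it extends to a derivation $\delta:\mathbb K\to\mathbb K$. Put $v^j:=\delta^{j-1}v$. On the values at $t_*$ of $X$ and of the derivatives of $A$ and $H$, and on the $v^j$, the map $\delta$ obeys the rules that were used to derive \eqref{Ej}. Since $HX=0$ at $t_*$,
\[
E_j\bigl(J(w(t_*)),X(t_*),v^1,\ldots,v^j\bigr)=\delta^j(HX)=0,\qquad0\le j\le\ell.
\]
If $v\ne0$, then $J(w(t_*))\in Y$. If $v=0$, then all $v^j$ vanish, so $HA^jX=0$ for $j<n$ and $J(w(t_*))\in Y_0$. Both cases contradict \eqref{G}.

\noindent\textbf{Claim 3.} \textit{There is $L_0=L_0(n,k,d)$ such that every pair in $\mathcal G$ satisfies Hypothesis \ref{h2} when $L\ge4L_0+4$.}

\noindent\textbf{Establishment of Claim 3:}
Take finitely many polynomials $Q$ whose common zero set is $Y$. For each of them, each $i\le d$ and each $2\times2$ minor $\Delta$ of $X$, the product $Qv^1_i\Delta$ vanishes at all complex zeros of $E_0,\ldots,E_\ell$. By Hilbert's Nullstellensatz, there is $N=N(n,k,d)$ such that every $(Qv^1_i\Delta)^N$ belongs to the ideal generated by the entries of $E_0,\ldots,E_\ell$. Put $L_0:=\ell+Nn$.

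Suppose that $\mathcal O_{L_0-1}(0)X(0)=0$ for some signal and some $n\times2$ matrix $X(0)$ of rank two. Replace the signal by its Taylor polynomial of degree $L_0-1$ at $0$, and solve $\dot X=A(w)X$. Then $H(w(t))X(t)=O(t^{L_0})$, so $E_j=O(t^{Nn})$ along this smooth curve for all $j\le\ell$.

If $w^{(j)}(0)=0$ for $1\le j<n$, then $HA^jX(0)=0$ for $j<n$, and $J(w(0))\in Y_0$. Otherwise some $\dot w_i$ has order of vanishing at most $n-2$ at $0$. Choose $\Delta$ with $\Delta(X(0))\ne0$. Since $(Q\dot w_i\Delta)^N=O(t^{Nn})$, each $Q$ vanishes at $J(w(0))$, so $J(w(0))\in Y$. Both cases contradict \eqref{G}.

Set $L_*:=4L_0+4$. Statement (i) follows from Claim 2 and Proposition \ref{window}, and statement (ii) from Claim 3 and Proposition \ref{jets}. Statement (iii) follows by \eqref{dual}, and the last assertion from Lemma \ref{basic}.
\end{IEEEproof}

\section{Proof of Proposition \ref{sharp}}\label{sec:sharp}

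The assertion about gains follows from the one about strategies. Indeed, $(A',B')$ is detectable by Lemma \ref{basic}, and \eqref{dual} would turn a gain of the stated kind into a strategy with preview $\tau$ and bounded trajectories.

After translating and dilating the parameter, which changes $\rho$, we may assume that $W$ contains the ball $|w|\le2$. Write $x=(\eta,\zeta)\in\R^{n-k}\times\R^k$ and partition $A$ and $B$ accordingly. If the lower block $B_2$ is invertible on $W$, put
\[
G:=B_1B_2^{-1},\qquad M:=A_{11}-GA_{21},\qquad F:=MG+A_{12}-GA_{22}.
\]
For every control, the variable $\xi:=\eta-G(w)\zeta$ satisfies
\begin{equation}\label{red}
\dot\xi=M(w)\xi+\bigl(F(w)-DG(w)\dot w\bigr)\zeta,
\end{equation}
where $DG$ is the derivative of $G$. If $\xi$ is unbounded, so is $x$.

Conversely, any smooth triple $(M,F,G)$ arises from the pair
\begin{equation}\label{model}
\dot\eta=M(\eta-G\zeta)+F\zeta+Gu,\qquad\dot\zeta=u,
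\end{equation}
and nearby pairs have nearby triples. For \eqref{model}, the solutions of \eqref{adj} are $p=(q,-G'q)$ with
\begin{equation}\label{q}
\dot q=-M'q,\qquad q'(F-DG\,\dot w)=0\quad\text{a.e.}
\end{equation}

In each case we define pairs $\Sigma_\omega$ of the form \eqref{model}, continuous in $\omega\ge0$. We show that $\Sigma_\omega$ is stabilizable for $\omega>0$, and that all strategies fail for every pair in a neighbourhood of $\Sigma_0$. This suffices, because stabilizability is an open property by Lemma \ref{basic}.

\begin{IEEEproof}[Proof in case (i)]
Regard the first $2k$ parameters as a $2\times k$ matrix, still denoted by $w$ and measured in the Euclidean norm of its entries. The pairs $\Sigma_\omega$ ignore the other parameters, and the signals that we construct keep them at zero. For $i=1,2$, let $b_i$ be the matrix whose only nonzero entry is a $1$ in position $(i,1)$.

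Put $\kappa:=\min\{1,\rho\}$. Choose a smooth function $\phi$ with $\phi(s)=-\kappa s$ for $|s|\le\frac14$ and $\phi(s)=4\rho$ for $s\ge\frac34$. Write $\phi[w]$ for its entrywise application. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ within distance $\frac18$ of $\{b_1,b_2\}$ and to $0$ beyond distance $\frac14$. With $R$ the rotation by $\pi/2$, define $\Sigma_\omega$ by
\begin{equation}
G(w):=w,\qquad F(w):=\phi[w],\qquad M(w):=(2\chi(w)-1)I+\omega\chi(w)R.
\end{equation}

\noindent\textbf{Stabilizability for $\omega>0$:}
Let $q\ne0$ solve \eqref{q} on $[0,\infty)$, with polar angle $\vartheta$. Then
\[
\frac{d}{dt}\log|q|=1-2\chi,\qquad\dot\vartheta=\omega\chi\ge0.
\]
If $|w-b_i|\le\frac14$ and $j=3-i$, the first column of the constraint in \eqref{q} reads
\[
q_i(4\rho-\dot w_{i1})-q_j(\kappa w_{j1}+\dot w_{j1})=0.
\]
This implies $4\rho|q_i|\le\frac54\rho|q|$. Hence $\chi=0$ and $\dot\vartheta=0$ whenever $\min\{|q_1|,|q_2|\}>|q|/2$. So $q$ cannot cross any of the four sectors defined by this inequality, and $\omega\int_0^\infty\chi\,dt\le\pi/2$. It follows that $|q(t)|\ge e^{t-\pi/\omega}|q(0)|$, and Lemma \ref{basic}(iv) applies.

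\noindent\textbf{Two motions of the parameter:}
Let $(M,F,G)$ now belong to a pair near $\Sigma_0$. Then $DG$, restricted to the first $2k$ parameters, is invertible on $|w|\le2$. Put $U:=\{|w|\le\frac14\}$.

A \textit{rest} is a solution of $DG(w)\dot w=F(w)$ that starts in $U$. During a rest, $\dot\xi=M\xi$ for every control. For $\Sigma_0$ these equations are $\dot w=-\kappa w$ and $\dot\xi=-\xi$. Thus, for all pairs close enough to $\Sigma_0$, the vector field of a rest points into $U$ on its boundary and has a zero $w_*\in U$. Moreover, the first $L$ derivatives of a rest are bounded by $\rho$, and
\begin{equation}\label{rest}
|\xi(\tau)|_\infty\ge\tfrac12e^{-\tau}|\xi(0)|_\infty,
\end{equation}
where $|\cdot|_\infty$ is the maximum norm.

Next, put $T:=4T_0+\tau+3$. Take $T_0$ so large that $e^{-\kappa T_0}\le\frac12$ and that there is a smooth $\psi:[0,T]\to[0,1]$ which vanishes near both endpoints, equals $1$ on $[T_0,T-T_0]$, and has its first $L$ derivatives bounded by $\rho/2$. For $j\in\{1,2\}$ and $i=3-j$, an \textit{excursion of type $j$} is the solution on $[0,T]$ of
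\begin{equation}\label{exc}
\begin{aligned}
DG(w)\dot w&=F(w)+\Bigl(e_i-\frac{q_i}{q_j}e_j\Bigr)e_i'\Bigl((\dot\psi+\kappa\psi)b_i-\kappa w-\phi[w]\Bigr),\\
\dot q&=-M(w)'q,\qquad w(0)\in U,\quad q(0)=e_j.
\end{aligned}
\end{equation}
By construction $q'(F-DG\,\dot w)=0$. Hence $q'\xi$ is constant for every control.

For $\Sigma_0$, the vector $q$ remains a positive multiple of $e_j$, and
\[
w(t)=e^{-\kappa t}w(0)+\psi(t)b_i.
\]
So $|w|\le\frac54$, $|w(T)|\le\frac18$, and the first $L$ derivatives of $w$ are bounded by $3\rho/4$. Also $\chi=1$ on $[T_0,T-T_0]$, which gives $|q(T)|\le e^{4T_0-T}=e^{-\tau-3}$.

We now use continuous dependence of solutions and of their derivatives, uniformly for $w(0)\in U$. For all pairs close enough to $\Sigma_0$, excursions exist on $[0,T]$, stay in $|w|\le2$, respect the derivative bounds $\rho$, end in the interior of $U$, and satisfy $|q_1(T)|+|q_2(T)|\le2e^{-\tau-3}$. Since $\xi_j(0)=q(T)'\xi(T)$,
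\begin{equation}\label{amplify}
|\xi(T)|_\infty\ge\tfrac12e^{\tau+3}|\xi_j(0)|.
\end{equation}
When $\psi=\dot\psi=0$ and $w\in U$, the first equation of \eqref{exc} is that of a rest. Thus an excursion coincides with a rest near both endpoints, and concatenations of the two motions are smooth.

\noindent\textbf{Construction of the signal:}
Fix a strategy with preview $\tau$ and an initial state with $\zeta(0)=0$ and $\eta(0)\ne0$. Put $t_\nu:=\nu(\tau+T)$, and let $w:=w_*$ on $(-\infty,\tau]$.

Suppose that $w$ has been defined up to $t_\nu+\tau$ and is a rest on $[t_\nu,t_\nu+\tau]$. It has a continuation in $\W_L$, obtained by resting forever. All continuations give the same control on $[0,t_\nu]$, and hence the same $\xi(t_\nu)$. They also give the same $\xi(t_\nu+\tau)$, because the control does not act on $\xi$ during a rest. Choose $j$ with $|\xi_j(t_\nu+\tau)|=|\xi(t_\nu+\tau)|_\infty$. Continue $w$ by an excursion of type $j$, followed by a rest of length $\tau$.

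This defines $w\in\W_L$. By \eqref{rest} and \eqref{amplify}, $|\xi(t_{\nu+1})|_\infty\ge\frac14e^3|\xi(t_\nu)|_\infty$ for all $\nu$. Since $e^3>4$, the trajectory is unbounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof in case (ii)]
Put $m:=n-k\ge k+1$. Define $m\times k$ matrices $I_0,I_1$ by $q'I_0=(q_1,\ldots,q_k)$ and $q'I_1=(q_2,\ldots,q_{k+1})$. Let $S$ be the nilpotent matrix that replaces each entry of the list $q_2,q_1,q_3,\ldots,q_m$ by the next entry, and the last one by zero. Define $\Sigma_\omega$ by
\begin{equation}
G:=w_1I_0,\qquad F:=I_1-w_1I_0,\qquad M:=I-\omega S'.
\end{equation}
Then $F-DG\,\dot w=I_1-(w_1+\dot w_1)I_0$.

\noindent\textbf{Stabilizability for $\omega>0$:}
Suppose that $q\ne0$ solves \eqref{q} on $[0,\infty)$. Since $\dot q=-q+\omega Sq$, the function $h(t):=e^tq_2(t)$ is a nonzero polynomial, and $\dot h=\omega e^tq_1$. The constraint $q_2=(w_1+\dot w_1)q_1$ bounds $|h|$ by a constant multiple of $|\dot h|$ on $[0,\infty)$. No nonzero polynomial has this property. Thus there is no such solution, and Lemma \ref{basic}(iv) applies.

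\noindent\textbf{Construction of the signal:}
Choose distinct numbers $s_1,\ldots,s_m$ in $[-s_0,s_0]$, where $s_0:=\min\{1,\rho/2\}$. \textit{Motion $j$} is $\dot w_1=s_j-w_1$, with the other parameters at zero. It preserves $|w_1|\le s_0$ and respects the rate bound.

For $\Sigma_0$, the coefficient of $\zeta$ in \eqref{red} during motion $j$ is $I_1-s_jI_0$. This matrix has rank $k$, and its columns are orthogonal to $(1,s_j,\ldots,s_j^{m-1})'$. These $m$ vectors form a basis of $\R^m$. For a nearby pair, project the $j$-th vector onto the orthogonal complement of the columns of the corresponding coefficient of $\zeta$. We obtain a smooth basis $\alpha_j(w_1)$ that is $C^1$-close to the constant one.

Put $c_j:=\alpha_j(w_1)'\xi$. During motion $j$ we have $\dot c_j=(\dot\alpha_j'+\alpha_j'M)\xi$ for every control. Hence, for all pairs close enough to $\Sigma_0$,
\begin{equation}\label{cj}
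|\dot c_j-c_j|\le\tfrac14\max_i|c_i|\qquad\text{during motion }j.
\end{equation}

Fix a strategy with preview zero. Let $w=0$ on $(-\infty,0]$, take $\xi(0)\ne0$ and put $t_0:=0$. At time $t_\nu$ choose $j$ with $|c_j(t_\nu)|$ maximal, and consider the response of the strategy when motion $j$ is continued forever. Let $t_{\nu+1}$ be the first later time at which $\max_i|c_i|=2|c_j|$. Until then, \eqref{cj} gives $\frac d{dt}|c_j|\ge\frac12|c_j|$.

If there is no such time, the trajectory is unbounded. Otherwise repeat the construction at $t_{\nu+1}$. Changing the signal after $t_{\nu+1}$ does not change the trajectory up to that time, and $\max_i|c_i|$ has at least doubled since $t_\nu$. If the construction never stops, it defines a signal in $\W_1$, which we extend by a constant in case $\sup_\nu t_\nu<\infty$. For this signal, $\max_i|c_i(t_\nu)|\ge2^\nu\max_i|c_i(0)|$. So the trajectory is unbounded, and by its continuity the times $t_\nu$ in fact tend to infinity.
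\end{IEEEproof}

\section{Conclusions}
For generic linear parameter-varying systems with bounded, rate-bounded parameters and $d<2k$, detectability alone yields an exponential Luenberger observer whose gain uses an arbitrarily short window. Dually, open-loop stabilizability yields an exponentially stabilizing linear feedback with an arbitrarily short preview. Both designs approach the optimal rate, and both can be replaced by static gain schedules when the parameters have enough bounded derivatives. For $d\ge2k$, every prescribed window fails on an open set of systems of dimension $k+2$. We do not know whether the same threshold holds within the class of systems that are affine in the parameters.

\appendix
\begin{IEEEproof}[Proof of Lemma \ref{basic}]
(i) By shift invariance, $g(T+T')\le g(T)g(T')$, and clearly $g(T)\le e^{aT}$. The bound follows by choosing $T$ with $g(T)<e^{\mu T}$. Suppose that a sequence of pairs converges. By compactness of $\W_L$, any corresponding normalized silent solutions on $[0,T]$ have a subsequence that converges to a silent solution of the limit pair. So $g(T)$ is upper semicontinuous in the pair, and $\{\lambda_*<0\}=\bigcup_{T>0}\{g(T)<1\}$ is open.

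(ii) A silent solution solves the error equation for every gain, and $g(T)\ge e^{\lambda_*T}$ for all $T>0$. Hence no gain has a rate below $\lambda_*$. If $p$ solves \eqref{adj} on $[0,T]$, then $p'x$ is constant along \eqref{ctrl} for every control. With $x(0)=p(0)\neq0$ this gives $|x(T)|/|x(0)|\ge|p(0)|/|p(T)|$. The supremum of the right side is the function $g(T)$ of $(A',B')$, which proves the assertion about controls.

Now let $\lambda>\lambda_*$. Choose $\tau>0$ with $g(\tau)<e^{\lambda\tau}$ and $\theta>\max\{0,-2\lambda\}$, and define $\Gamma$ by \eqref{gain}. On the compact set of pairs $(w,e)$ with $|e|=1$, the function $|e|^2-e^{2\lambda\tau}|\Phi(t-\tau,t)e|^2$ is negative wherever $e'\Gamma(t)e=0$. It is therefore bounded above by $c\,e'\Gamma(t)e$ for some $c>0$, which is independent of $t$ by shift invariance. The matrix
\[
P_0(t):=\int_{t-\tau}^te^{2\lambda(t-s)}\Phi(s,t)'\Phi(s,t)\,ds
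\]
is bounded and uniformly positive definite, and it satisfies $\dot P_0+A'P_0+P_0A\le2\lambda P_0+c\Gamma$. Put $P:=\Gamma+c^{-1}(\theta+2\lambda)P_0$. By \eqref{Gdot},
\[
\dot P+A'P+PA\le H'H+2\lambda P.
\]
Hence the gain $P^{-1}H'$ has rate $\lambda$.

(iii) If $\lambda_*<0$, detectability follows from (i). Conversely, assume detectability. There is $T_0$ such that every solution silent on $[0,T_0]$ satisfies $|x(t)|\le|x(0)|/2$ for some $t\in[0,T_0]$. Otherwise compactness would give a solution that is silent on $[0,\infty)$ with $|x(t)|\ge\frac12$ throughout. Applying this property repeatedly, we find
\[
g(T)\le e^{aT_0}2^{1-T/T_0},
\]
so $\lambda_*<0$.

(iv) Let $(A,B)$ be stabilizable and let $p\ne0$ solve \eqref{adj} on $[0,\infty)$. Steer $x(0)=p(0)$ asymptotically to zero. Since $p'x=|p(0)|^2$, the solution $p$ is unbounded.

Next, suppose that all such solutions are unbounded. By compactness, there is $T_0$ such that every solution of \eqref{adj} on $[0,T_0]$ doubles its norm at some time. As in (iii), repeated application gives $|p(0)|\le e^{aT_0}2^{1-T/T_0}|p(T)|$ for solutions on $[0,T]$. Hence $\lambda_*(A',B')<0$.

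Finally, if $\lambda_*(A',B')<0$, then (ii) and \eqref{dual} provide a feedback of negative rate, so $(A,B)$ is stabilizable.
\end{IEEEproof}

\end{document}
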